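# An Approximation Scheme for Convex Load-Balancing Partitions of Fat Polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex region $R$ is to be divided into $m$ convex cells of equal area, one for each of $m$ given facilities, so as to minimize the average distance from a point of $R$ to its facility. To our knowledge, only constant-factor approximations have been published for this problem, even for a square. We give a deterministic polynomial-time approximation scheme when $R$ is a square or, more generally, a convex polygon of bounded aspect ratio. The cells, whose coordinates are algebraic numbers, are exactly convex and have exactly equal areas.

## 1 Introduction

Suppose that $m$ facilities, say ambulance depots, share the demand of a planar region. A good set of districts gives every depot the same amount of work and keeps the trips short. The districts should also be convex, so that a straight trip between two points of a district does not leave it.

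This leads to the following problem. Given a convex polygon $R$ and points $p_1,\dots,p_m$, cut $R$ into convex cells $R_1,\dots,R_m$ of equal area so as to minimize $\sum_i\int_{R_i}|x-p_i|\,dx$.

Without convexity this is a transportation problem, whose solution is an additively weighted Voronoi diagram [1]. With convexity, Carmi and Katz [7] obtained an $(8+\frac32\sqrt{2\pi})$-approximation by matching the facilities to a grid of equal squares. Aronov, Carmi and Katz [1] gave constant-factor approximations for fat convex polygons.

The usual route to a $(1+\varepsilon)$-approximation is to cut an optimal solution along a coarse grid and repair the damage. Here the repair is the main difficulty. A cell that is cut has the wrong area, correcting it changes its neighbors, and convexity can carry the change arbitrarily far.

In this paper we prove that the damage can be repaired cheaply. We use this to analyze an algorithm, BOX-MIN-SUM, that computes a $(1+\varepsilon)$-approximation in time $f(\varepsilon)N^{O(1)}$, where $N$ is the input size. It applies to every convex polygon of width at least $w(\varepsilon)\sqrt{area(R)/m}$, for a suitable function $w$. It follows that the problem has a polynomial-time approximation scheme on *fat* polygons, that is, whenever $diam(R)^2/area(R)$ is bounded by a constant.

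## 2 The Algorithm

The input has rational coordinates. After a similarity transformation, $R$ has area $m$ and its width $w$ is attained in the vertical direction. We write $|C|$ for area, $\Delta(C)$ for diameter, and $\mu(p,C)=\int_C|x-p|\,dx$. A *division* is a partition into convex cells of area 1, matched to the facilities. The minimum cost of a division is $\mathsf{opt}$; it is attained, by Blaschke's selection theorem. We assume that $1/\varepsilon$ is a large integer. Constants in $O(\cdot)$ are absolute unless stated otherwise.

For a signed measure $\sigma$ of total mass zero, $\|\sigma\|$ is the minimum cost of transporting its positive part to its negative part. By Kantorovich duality, $\|\sigma\|=\sup\int f\,d\sigma$ over 1-Lipschitz $f$. We identify regions with their area measures, and finite multisets with sums of unit masses.

Let $z$ be a point of a convex set $C$ farthest from $p$. Shrinking $C$ towards $z$ by a factor of 4 gives a subset at distance at least $|pz|/2$ from $p$. Hence
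$$\mu(p,C)\ \ge\ |C|\,|pz|/32\ \ge\ |C|\,\Delta(C)/64. \tag{1}$$
(See [6] for a better constant.) Thus an optimal division satisfies $m\le\sum_i\Delta(R_i)\le64\,\mathsf{opt}$. We also use the standard facts that the width of $C$ is at most $2|C|/\Delta(C)$ and at most three times its inradius.

**Small instances.** Suppose that the number $k$ of cells and the diameter of the region are bounded. Choose a separating line for each pair of cells. Each cell is then the intersection of the region with $k-1$ half-planes. Conversely, any choice of lines for which these intersections have area 1 gives a division.

Approximate each function $|x-p_i|$ on the region, within $\varepsilon/k$, by a polynomial of bounded degree. The combinatorial type of the cells is determined by the signs of polynomially many bounded-degree polynomials in the $O(k^2)$ coefficients of the lines. For each type, the areas and the approximate cost are rational functions of bounded degree. With boundedly many variables and bounded degree, sign conditions can be enumerated and polynomial systems solved in polynomial time [3]. So we can find in polynomial time a division within additive error $O(\varepsilon)$ of optimal. For a rectangle, the exponent of the running time is an absolute constant.

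We now describe BOX-MIN-SUM. It uses an integer $L\ge1/\varepsilon$ from a finite set $\mathcal L(\varepsilon)$ and a much larger integer $K$, both specified later. It assumes that $w\ge\max(L^3,K)$. It tries every $L$ and all the grid shifts below, and returns the cheapest division found.

**Step 1: Boxes.** Take a grid of side $L$, shifted by a vector of $(\mathbb Z/L)^2$. Keep the squares whose 1-neighborhood lies in $R$. In each row these form a rectangle.

Move each horizontal line that bounds one or two such rectangles into the longer one, until the area of $R$ below the line is an integer. The distance moved is at most the reciprocal of that rectangle's length. Rescale each rectangle, preserving area, to fit between its two new lines. Then slide it until the part of the slab to its left has integer area. Every point moves by $O(1/L)$. We call the images of the squares *boxes*.

The rest of $R$ consists of $O(w/L)$ convex pieces of integer area. They lie within distance $O(L)$ of $\partial R$, so each has width $O(L)$, and their total area is $O(Lm/w)$. Slice each piece into unit-area *border cells*, by lines parallel to the direction in which its width is attained. The border cells have total diameter
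$$O(L\cdot Lm/w)+O(w/L)\,\Delta(R)=O(m/L).$$
A division is *boxed* if it consists of the border cells and of cells that each lie in one box.

**Step 2: Options.** Round the facilities, and one point from each border cell, to the lattice $(\varepsilon\mathbb Z)^2$. Let $\nu$ be the signed measure consisting of the facilities minus the border points.

Put $r=L/\varepsilon$, and fix a non-lattice point $b_B$ in each box $B$. An *option* for $B$ is a multiset $V_B$ of $L^2$ lattice points within distance $r$ of $b_B$. Let $g_B(V_B)$ be the optimal cost of dividing $B$ among the points of $V_B$. This is a small instance, which we solve. For a choice $V$ of one option per box, put
$$F(V)=\sum_Bg_B(V_B)+\Big\|\nu-\sum_BV_B\Big\|.$$

**Step 3: A linear program.** Take a grid of side $K$ with an integer shift. Its half-open squares that contain some $b_B$ are *blocks*, and we write $B\in S$ if $b_B$ lies in the block $S$. Place *hubs* on the block boundaries at spacing $\varepsilon K/r$, which we take to be an integer. Let $\nu_S$ be the part of $\nu$ in $S$, and $\nu_0$ the part in no block.

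Let $\varphi$ be a signed measure on the hubs of $S$, with the total mass needed for the following norm to be defined. Put
$$c_S(\varphi,V)=\sum_{B\in S}g_B(V_B)+\Big\|\nu_S+\varphi-\sum_{B\in S}V_B\Big\|,\qquad c_S(\varphi)=\min_Vc_S(\varphi,V).$$
Let $\hat c_S$ be the convex envelope of $c_S$. Find measures $\varphi_S$ that minimize
$$\sum_S\hat c_S(\varphi_S)+\Big\|\nu_0-\sum_S\varphi_S\Big\|. \tag{2}$$
This is a linear program of size $f(\varepsilon)m^{O(1)}$. Indeed, each joint choice $V$ in $S$ gets a weight $\lambda_V\ge0$, a hub measure $\varphi_V$, and a flow from $\lambda_V\nu_S+\varphi_V$ to $\lambda_V\sum V_B$, subject to $\sum\lambda_V=1$ and $\sum\varphi_V=\varphi_S$.

**Step 4: Matching.** In each block choose the options that attain $c_S(\varphi_S)$, and divide the boxes accordingly. Assign the cells to the facilities by a minimum-weight matching.

By the triangle inequality, the result costs at most $F(V)+O(\varepsilon m)$. We suppress the errors from computing $g_B$ and the weights approximately, which total $O(\varepsilon\,\mathsf{opt})$.

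Sections 2.1–2.4 show that some boxed division is nearly optimal. They are purely existential. Section 2.5 shows that the algorithm does almost as well as every boxed division.

### 2.1 Moving the edges of a convex partition

Let $Q$ be a square of integer side $L$, and let $\Omega\subseteq Q$ be a convex polygon partitioned into convex cells $C_i$ of arbitrary positive areas. Each cell has a fixed base point $o_i\in Q$. Some cells are *anchored*. For these we require $o_i\in C_i\cap\partial Q$ and call $o_i$ the *anchor*. Anchors are distinct. The *cost* of changing $C_i$ to $C_i'$ is
$$d_i(C_i,C_i')=\sup\Big\{\int_{C_i'}f-\int_{C_i}f\ :\ f\text{ is 1-Lipschitz},\ f(o_i)=0\Big\}.$$
It satisfies the triangle inequality, and equals $\|C_i-C_i'\|$ when the areas agree.

The *vertices* are the corners of the cells and the anchors. They cut the sides of the cells into *edges*, so one side may contain many edges. An inner vertex is *flat* if some cell has angle $\pi$ there. If $e,e'$ are the two edges of that cell at the vertex, in counterclockwise order around the cell, we write $e\prec e'$.

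A *rod* is a maximal segment of inner edges in which consecutive edges are related by $\prec$ in either direction. An edge is a *peak* if no edge is above it in this relation, and a *valley* if none is below it. We will often use the following observation: *a monotone run $e_1\prec\dots\prec e_k$ lies on a single side of a cell.*

At each inner vertex we choose *principal edges*. At a flat vertex these are $e$ and $e'$. At any other vertex they are two opposite edges, or three edges with all three angles less than $\pi$. Carathéodory's theorem provides such a choice.

Travel counterclockwise just inside $\partial\Omega$, passing through each anchored cell next to its anchor. These passages cut the tour into gaps. Every boundary edge, and every boundary end of an inner edge, belongs to one gap. A *labeling* gives each gap the value 0 or 1. The *rate* of an anchored cell is the label after it minus the label before it. Other cells have rate 0.

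We describe motions by a function $q$ that is quadratic in arc length on each edge. A directed edge moves to its left with normal velocity $q'$, and so rotates counterclockwise at rate $q''$. This motion does not depend on the direction chosen. We call $q$ a *stream* for the labeling if:

* **(S1)** $q$ has values in $[0,1]$, is continuous at inner vertices, and equals the labels on boundary edges and at boundary ends.
* **(S2)** At each inner vertex, the derivatives of $q$ along the principal edges are those of one affine function.
* **(S3)** $q''_e\le q''_{e'}$ whenever $e\prec e'$.
* **(S4)** At each anchor, no edge of the anchored cell moves into that cell.

Put $\operatorname{cost}_i(q)=\sup_f\oint_{\partial C_i}q\,df$ over 1-Lipschitz $f$, and $\operatorname{cost}(q)=\sum_i\operatorname{cost}_i(q)$. Note that $\operatorname{cost}_i(q)$ is at most the perimeter of $C_i$.

**Lemma 1** *Let $q$ be a stream and $\gamma>0$. For all small $\tau>0$ there is a convex partition $C^\tau$ of $\Omega$ with the same anchors, tending to $C$ as $\tau\to0$, such that*
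$$\big||C_i^\tau|-|C_i|-\tau\operatorname{rate}_i\big|\le\gamma\tau,\qquad d_i(C_i,C_i^\tau)\le\tau(\operatorname{cost}_i(q)+\gamma).$$

**Proof.** Join the edges into straight chains through the vertices that have two principal edges. On each chain, add to the velocity an arbitrarily small continuous piecewise linear function that vanishes at the ends of the chain. We can thus make the two rotation rates differ at each such vertex, with strict inequality in (S3).

The two principal edges now bend, and there is another edge on their reflex side. At a flat vertex this follows from (S3), and at any other vertex there are edges on both sides. Make one such edge principal too. By (S2), every inner vertex $v$ now has a vector $u_v$ whose normal components are the velocities of its three principal edges.

Give each inner edge a new line through its two displaced ends. An end $v$ is displaced to $v+\tau u_v$ if the edge is principal there, and by $\tau$ times the normal velocity otherwise. For small $\tau$, the principal edges meet at $v+\tau u_v$ in three angles less than $\pi$.

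In a small disc around each vertex, insert the remaining edges one at a time. Each runs inward along its new line until it meets an earlier edge or $\partial\Omega$. This happens within distance $O(\tau)$ of the vertex, and splits a convex region of the disc into two convex regions. At an anchor, insert the edges of the anchored cell first. By (S4), that cell keeps its anchor. No new cell appears and no angle exceeds $\pi$, so we have a convex partition.

Up to $O(\tau^2)$ and the effect of the small perturbation, $\int_{C_i}f$ changes by $\tau$ times
$$-\sum_{e\subset\partial C_i}\int_ef\,dq=f(o_i)\operatorname{rate}_i+\oint_{\partial C_i}q\,df .$$
Here we integrated by parts, using that $q$ can jump on $\partial C_i$ only at its anchor. The errors are uniform over $f=1$ and the functions in the definition of $d_i$. □

Next we pass from small motions to large ones. Let $\mathcal X$ be the space of convex partitions of $\Omega$ with given indices and anchors, where we now allow cells of area zero. It is compact in the Hausdorff metric.

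**Lemma 2** *Let $U\subseteq\mathcal X$ be an open set on which all areas are positive, and let $\mathcal A$ be a compact convex set of rate vectors. Suppose that every partition in $U$ has a stream, on $\Omega$ or on a convex union of cells, with rates in $\mathcal A$ and cost at most $\Gamma$. Then for every $C^0\in U$ and $t^*>0$ there are $t\le t^*$ and $C\in\overline U$, with $t=t^*$ or $C\notin U$, such that:*

1. *the vector of area changes lies in $t\mathcal A$;*
2. $\sum_id_i(C_i^0,C_i)\le\Gamma t$*;*
3. $\mu(o_i,C_i)\le\mu(o_i,C_i^0)\,e^{250t/a}$ *whenever cell $i$ has area at least $a>0$ throughout $U$.*

**Proof.** Fix $\gamma>0$. Consider the pairs $(t,C)\in[0,t^*]\times\overline U$ that satisfy 3, and satisfy 1 and 2 up to an error $\gamma t$. They form a nonempty compact set. Take a pair with maximal $t$.

If $t<t^*$ and $C\in U$, then Lemma 1, with a sufficiently small error, gives a pair with larger $t$. Condition 3 is preserved because, by (1), the perimeter of $C_i$ is at most $64\pi\,\mu(o_i,C_i)/a$, and $64\pi<250$. Hence $t=t^*$ or $C\notin U$. Now let $\gamma\to0$ and take a convergent subsequence. □

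We refer to $t$ as *time*. Cells whose area has become zero are deleted.

### 2.2 Cheap streams exist

We construct streams from a random walk. Its *nodes* are the vertices and the midpoints of the inner edges. Consecutive nodes are joined by *links*. From a midpoint the walk goes to either end of the edge with probability $1/2$. From an inner vertex it goes to the midpoints of the principal edges, with probabilities that make the expected displacement zero.

Each boundary end of an edge is a *terminal*, whose value is its label. We may also declare midpoints of peaks to be terminals of value 0, and midpoints of valleys to be terminals of value 1. The walk is a bounded martingale with steps of length bounded below, so it reaches a terminal almost surely. Let $\psi(x)$ be the expected value of the first terminal reached from $x$, and extend $\psi$ linearly along the links.

On an inner edge with ends $v,v'$ and midpoint $c$, parametrized by $s\in[0,1]$, put
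$$q=(1-s)^2\psi(v)+2s(1-s)\psi(c)+s^2\psi(v').$$
Then (S1) holds. The functions $q$ and $\psi$ have the same derivatives at $v$ and $v'$, so the mean value property of $\psi$ gives (S2). Moreover, $q=\psi$ is linear on the edge unless $c$ is a terminal. Thus $q''>0$ only on peaks and $q''<0$ only on valleys, which gives (S3).

To obtain (S4), we *pin* the inner edges of each anchored cell at its anchor. To pin an end with label 0, follow its rod to the first peak and make that peak's midpoint a terminal of value 0. For label 1, use the first valley and the value 1. The run from the end to this terminal is monotone. If it contains no terminal of the other value, then $\psi$ is constant on it, and the end has velocity zero.

Two pins can interfere only on a rod $e_1,\dots,e_k$ pinned at both ends with different labels, say 0 at $e_1$. If the first peak from $e_1$ strictly precedes the first valley from $e_k$, they do not interfere. Otherwise $e_1\prec\dots\prec e_k$. The rod is then a *chord*, by which we mean an inner side of a cell with both ends on $\partial\Omega$.

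We bound costs with the next lemma. Let $h$ take values in $[0,1]$ and be linear on links. A node $x$ is *balanced* if $(x,h(x))$ is a convex combination of the corresponding points of its neighbors. If $h$ jumps at an anchor, we split the anchor into two nodes, joined by a vertical link that belongs to the anchored cell.

**Lemma 3** *Suppose that $h$ has $b$ unbalanced inner nodes, and is constant along $\partial\Omega$ except for $k$ jumps at anchors. Then $\operatorname{cost}(h)=O((b+k+1)L)$.*

**Proof.** Put the origin at the center of $Q$ and lift each node $x$ to $\frac14(x/L,h(x))$. The lifted points lie in the ball of radius $1/2$ in the Klein model of hyperbolic 3-space. There, geodesics are straight segments, and the hyperbolic and Euclidean metrics agree up to constant factors.

The boundary of $C_i$ lifts to a closed polygon with, say, $n_i$ nodes. Span it by a fan of triangles. By Stokes' theorem, $\operatorname{cost}_i(h)$ is $O(L)$ times the area of the fan. A hyperbolic triangle has area $\pi$ minus its angle sum. So the fan has area at most $(n_i-2)\pi$ minus the sum of the angles of the lifted polygon.

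Let $\Theta_x$ be the sum of these angles at $x$ over all cells. By Euler's formula, the total area of the fans is at most
$$\sum_{x\text{ inner}}(2\pi-\Theta_x)+\sum_{x\text{ on the boundary}}(\pi-\Theta_x).$$
At a balanced node, the directions of the links form a closed spherical polygon that lies in no open hemisphere. Its length $\Theta_x$ is therefore at least $2\pi$. Hence the first sum is at most $2\pi b$.

At a boundary node, $\pi-\Theta_x$ is at most the turning angle of the lifted boundary, by the triangle inequality for angles. This is within a constant factor of the Euclidean turning angle. The Euclidean turning angles total at most $2\pi+k\pi$. □

**Lemma 4** *Suppose that there are $k\ge1$ anchored cells, and that every chord directed from an end labeled 0 to an end labeled 1 has only one anchored cell on its left. Then there is a stream of cost $O(kL)$.*

**Proof.** Install all pins, except those that lie on such a chord and are requested by a cell on its right. The chord is then pinned at one end at most, so no pins interfere. Since $0\le\psi\le1$, both of its ends move left or stay fixed. So (S4) also holds for the cells whose pins were omitted.

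There are at most $2k$ terminal midpoints, and all other inner nodes are balanced. Lemma 3 gives $\operatorname{cost}(\psi)=O(kL)$. Finally, $q$ differs from $\psi$ on at most $2k$ edges, which adds $O(kL)$. □

When $k$ is of order $L$, this bound is comparable to the area of $Q$, which is too much. The next lemma replaces the number of anchors by the number of long sides.

**Lemma 5** *Let $\Omega=Q$, and suppose that each chord has equal labels at its ends. Let $1/\beta\ge100$ be an integer. Let $\ell$ be the number of sides longer than $\beta^3L$, let $\lambda$ be the total length of the edges, and let $\lambda'$ be their length within distance $2\beta L$ of $\partial Q$. Then there is a stream of cost $O((\ell+1)L+\beta\lambda+\lambda')$.*

**Proof.** Put $D=\beta^3L$ and $W=\beta^2L$. Let $X$ be the union of the sides longer than $D$. For $0\le j\le1/\beta$, let $Q_j$ be the concentric square at distance $(j+1)W$ from $\partial Q$, perturbed slightly into general position. Add the crossings of the edges with each $\partial Q_j$ as nodes. Subdividing links, while keeping the walk a martingale, does not change $\psi$.

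Install all pins. Define $\psi_j$ by also placing a terminal of value 0 at every peak midpoint in $Q_0\setminus Q_j$ that is not in $X$. The run of a pin lies on one side, so it lies in $X$ if it enters $Q_0$. Hence the new terminals do not disturb the pins, and each $\psi_j$ gives a stream.

We have $\psi_0\ge\psi_1\ge\cdots$. So we can fix $j$ for which the integral along the edges satisfies
$$\int(\psi_j-\psi_{j+1})\le\beta\lambda. \tag{3}$$

Call a node a *stop* if it is in $X$ or is a terminal for $\psi_{j+1}$. *We claim that a walk started in $Q_{j+1}$ reaches $\partial Q_j$ before any stop with probability $O(\beta)$.*

Such a walk visits a vertex within distance $D$ of the middle curve of the layer $Q_j\setminus Q_{j+1}$. It must then travel a distance $W/3$ inside the layer, where every peak midpoint is a stop. Consider a vertex $v\notin X$ on this part of the walk.

* If $v$ is not flat, each principal edge begins a rod. The run to its first peak lies on a side through $v$, so it has length at most $D$. The walk therefore stops within distance $D$.
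* If $v$ is flat, the walk is confined to the rod through $v$ until it reaches an end of the rod. In the increasing direction there is a stop within distance $D$. In the other direction there is a decreasing run of length $x\le D$. If the rod continues beyond that run, an increasing run follows, and there is a stop within distance $2D$ of $v$. Otherwise the rod ends at a vertex $v'$. By the gambler's ruin formula, the walk reaches $v'$ before stopping with probability at most $D/(D+x)$.

To get away, the walk must therefore pass through a determined sequence $v,v',v'',\dots$, with step lengths $x_1,x_2,\dots$ totaling at least $W/3-2D$. This has probability at most $\prod(1+x_i/D)^{-1}\le D/\sum x_i=O(\beta)$, which proves the claim.

Now let $h$ be zero on and outside $\partial Q_j$, equal to $\psi_j$ at the nodes of $X$ inside $Q_j$, and harmonic for the walk at the other nodes inside $Q_j$. Since $\psi_j$ has no terminals in $Q_j\setminus X$, we have $0\le h\le\psi_j$. Stop the walk for $\psi_{j+1}$ when it reaches $X$ or $\partial Q_j$. The claim gives $\psi_{j+1}\le h+O(\beta)$ on $Q_{j+1}$. By (3),
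$$\int_{Q_{j+1}}|\psi_j-h|=O(\beta\lambda).$$

Along a side, $\psi_j$ is linear except at terminals. So each long side carries at most four unbalanced nodes of $h$: its first and last nodes inside $Q_j$, and two pin terminals. Lemma 3, applied to the partition restricted to $Q_j$, gives $\operatorname{cost}(h)=O((\ell+1)L)$.

Let $q$ be the stream of $\psi_j$. Except on $X$ and within distance $2\beta L$ of $\partial Q$, every point of an edge lies in $Q_{j+1}$ and satisfies $q=\psi_j$. The lemma follows from $\operatorname{cost}(q)\le\operatorname{cost}(h)+2\int|q-h|$. □

### 2.3 A square can be repaired

We now consider partitions whose cells have area at most 1. A cell of area less than 1 is *defective*. In each application of Lemma 2, the anchored cells are those that are defective at its start. Since $|Q|$ is an integer, a partition of $Q$ never has exactly one defective cell.

**Lemma 6** *Let $A$ be one of $k\ge2$ defective cells in $\Omega$. We can drain area from $A$ into the other defective cells until some cell ceases to be defective, at cost $O(kL)$ per unit of area.*

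**Proof.** Take a minimal convex union of cells that contains $A$ and another anchored cell $B$. In this union, label the gaps from $B$ to $A$ by 1 and the others by 0. A chord directed from label 0 to label 1 has $A$ on its left. By minimality, it has no other anchored cell there. Lemma 4 gives a stream in which $A$ has rate $-1$ and $B$ has rate 1.

Apply Lemma 2 with $t^*=1$. Let $\mathcal A$ be the convex hull of these rate vectors over all $B$. Let $U$ consist of the partitions in which all areas are positive and the anchored cells have area less than 1. □

**Lemma 7** *If a partition of $Q$ has $k$ defective cells of total area $s$, it can be changed into a partition without defective cells at cost $O(L\sqrt{ks})$. Cells of area 1 keep their area.*

**Proof.** We maintain a subdivision of $Q$ into convex *rooms*, each a union of cells. Initially the only room is $Q$. The *excess* $x$ is the number of defective cells minus the number of rooms containing a defective cell. We first reduce $x$ to zero, in rounds.

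In a round, pair up consecutive defective cells in each room. This gives $P\ge x/2$ pairs. Label the gap inside each pair by 1 and all other gaps by 0. The second cell of a pair, its *donor*, then passes area to the first at unit rate. A pair is dissolved when one of its cells ceases to be defective. If a line separates a pair without cutting a cell of the room, we split the room along it and dissolve the pairs that it separates. There are at most two such pairs, and the excess drops by 1.

Both events are closed conditions. Between them, every chord has equal labels at its ends. So Lemmas 2 and 4 apply in each room, at total cost $O(xL)$ per unit of time.

Run the round for time $\min(1,2s/P)$. At least half of the donors have area at most this number, so at least $P/2$ pairs are dissolved. The excess drops by at least $P/4\ge x/8$, at cost $O(L\min(x,s))=O(L\sqrt{xs})$. Summing over the rounds gives $O(L\sqrt{ks})$.

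Now undo the splits in reverse order, keeping at most one defective cell per room. If two merged rooms have defective cells of areas $a\le b$, drain the smaller cell using Lemma 6. This moves area $\min(a,1-b)$.

Consider the sum of the square roots of the defective areas, which is at most $\sqrt{ks}$. If $a+b<1$, it drops by $\sqrt a+\sqrt b-\sqrt{a+b}\ge a/2$. Otherwise it drops by at least $\sqrt b\ge1/2$. So the total area moved is at most $2\sqrt{ks}$, at cost $O(L)$ per unit. In the end $Q$ has at most one defective cell, and hence none. □

**Lemma 8** *For every $\varepsilon$ and $M\ge1$ there are $0<\rho<\beta<\varepsilon$ with the following property. For every $\alpha\in(0,\rho]$ there is $\delta\in(0,\alpha/2)$ such that the statement below holds for all large $L$.*

*Consider a partition of $Q$ into cells of area at most 1, with $o_i\in C_i$ for all $i$ and with the defective cells anchored. Call a cell* tiny *if its area is at most $L^{-5}$. Call it* ordinary *if its diameter is at most $\delta L$, its area exceeds $\alpha$, and, if it is defective, it is farther than $\alpha L$ from the corners of $Q$. Call the remaining cells* exceptional. *Assume that:*

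* *(a) at most $ML$ cells are defective;*
* *(b) the ordinary cells of area 1 have total diameter at most $ML^2$, and those among them within distance $3\beta L$ of $\partial Q$ have total diameter at most $M\beta L^2$;*
* *(c) at most $\rho L$ cells are exceptional.*

*Then $Q$ has a partition into convex cells of area 1 in which each original cell $C_i$ of area 1 has its own counterpart $C_i'$. Moreover, $\sum\|C_i-C_i'\|=O(\varepsilon L^2)$, and the other new cells have total diameter $O(\varepsilon L^2)$.*

**Proof.** Put $\eta=\varepsilon^2/M$, $T=5\lceil\log_{5/4}(M/\eta)\rceil$ and $\Lambda=e^{500T}$. Choose $\beta\le\varepsilon/(T\Lambda M)$ with $1/\beta$ an integer, and put
$$\rho=\min\Big(\frac{\varepsilon\beta^3}{T},\frac{\eta}{100M}\Big),\qquad\delta=\frac{\alpha^2e^{-500T/\alpha}}{1000M}.$$
Cells keep their initial classification throughout. We proceed in three phases.

*Phase 1.* Drain the tiny cells completely, one after another, using Lemma 6. Their total area never exceeds $ML^{-4}$. The cost is $O(ML\cdot ML^{-4}\cdot ML^2)$, which is less than 1 for large $L$. Afterwards $\mu(o_i,C_i)\le\Delta_i+1$, where $\Delta_i$ is the initial diameter of $C_i$.

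*Phase 2.* Call a defective cell *active* if its area exceeds $\alpha$. While the number $n$ of active cells exceeds $\eta L$, perform the following round. Pair up consecutive active cells. A pair is *live* until its second cell has shrunk to area $\alpha$ or its first cell has grown to area 1. The round ends when fewer than $n/4$ pairs are live.

We will keep at least $n/8$ live pairs transferring area at unit rate. At most $n/2$ units can be transferred, so a round takes time at most 4. It deactivates at least $n/5$ cells. Hence the whole phase takes time less than $T$.

For an ordinary cell, put $a_i=1$ if its initial area is 1, and $a_i=\alpha$ otherwise. Let $U$ be defined by the following open conditions: all areas are positive, the currently live pairs are live, and every ordinary cell satisfies
$$|C_i|>a_i/2,\qquad\mu(o_i,C_i)<2(\Delta_i+1)e^{500T/a_i}. \tag{4}$$
By (1) and the choice of $\delta$, on $U$ every ordinary cell has diameter less than $\alpha L/M$ and lies within that distance of $o_i$. If $a_i=1$, its diameter is also $O(\Lambda\Delta_i)$.

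Given a partition in $U$, *pause* each live pair for which some chord ends between its two cells on the boundary tour. An exceptional cell has at most four chords, since each cuts off its own corner of $Q$. These pause at most $8\rho L$ pairs. A chord of an ordinary cell ends within distance $\alpha L$ of a corner, where only exceptional cells are anchored. These pause at most $\rho L+4$ pairs. So at most $n/8$ pairs are paused.

Give label 1 to the gaps between the two cells of each unpaused live pair, and label 0 to all other gaps. Lemma 5 applies. By (a)–(c) and the diameter bounds above,
$$\ell\le4\rho L/\beta^3,\qquad\lambda=O(\Lambda ML^2),\qquad\lambda'=O(\Lambda M\beta L^2).$$
So there is a stream of cost $O(\varepsilon L^2/T)$.

Apply Lemma 2, allowing total time 5 for the round. Let $\mathcal A$ be the convex hull of the rate vectors in which at least $n/8$ live pairs transfer area and no other areas change. Conclusions 1 and 3 of that lemma show that all areas stay positive and that (4) stays strict up to total time $T$. So we leave $U$ only when a pair ceases to be live, and we then restart with the remaining pairs. The phase costs $O(\varepsilon L^2)$.

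*Phase 3.* There remain at most $ML$ defective cells, of total area at most $\eta L+\alpha ML\le2\eta L$. Lemma 7 removes all defects at cost $O(L^2\sqrt{M\eta})=O(\varepsilon L^2)$.

Altogether $\sum d_i(C_i,C_i')=O(\varepsilon L^2)$, which gives the first bound. For the second, the initially defective cells satisfy
$$\sum\mu(o_i,C_i)\le M\delta L^2+2\rho L^2+1=O(\varepsilon L^2).$$
This sum grows by $O(\varepsilon L^2)$ during the repair. By (1), it bounds the total diameter of those cells that survive, up to a constant factor. □

### 2.4 Some boxed division is nearly optimal

Apply Lemma 8 with $M=1/\varepsilon$ and $\alpha=(\varepsilon\rho)^2$. Let $L_1\ge3/\delta$ be large enough for that lemma, and put $L_{j+1}=L_j^7$. Let $\mathcal L(\varepsilon)$ consist of the first $\lceil1/(\varepsilon\rho\delta)\rceil$ of these numbers.

Let $R_1,\dots,R_m$ be an optimal division. The intervals $(\delta L_j,3L_j^6)$ are disjoint. Hence, for some $L\in\mathcal L(\varepsilon)$, the cells with diameter in $(\delta L,3L^6)$ have total diameter $O(\varepsilon\rho\delta\,\mathsf{opt})$. Fix this $L$, and cut the cells into pieces by a grid of side $L$ with a uniformly random real shift.

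The number of pieces of a cell of diameter $\Delta$ is one more than the number of grid lines and grid points that meet its interior. Its expectation is $1+O(\Delta/L)$. So the expected number of defective pieces is $O(\mathsf{opt}/L)$. The two quantities in (b), summed over all squares, have expectations $O(\mathsf{opt})$ and $O(\beta\,\mathsf{opt})$.

We count the exceptional pieces according to the diameter $\Delta$ of their cell.

* If $\Delta\ge3L^6$, the cell has width at most $2/\Delta$, so all its pieces are tiny.
* If $\delta L<\Delta<3L^6$, the cell has $O(\Delta/(\delta L))$ pieces in expectation. These total $O(\varepsilon\rho\,\mathsf{opt}/L)$.
* If $\Delta\le\delta L$, the cell has at most four pieces. It is both cut and within distance $\alpha L$ of a grid point with probability $O(\alpha\Delta/L)$. Otherwise it is cut by at most one line. A cap that spans a fraction $t$ of the cell's extent, measured across the line, has area at least $t^2$. So a piece of area at most $\alpha$ arises with probability $O(\sqrt\alpha\,\Delta/L)$. Again the total is $O(\varepsilon\rho\,\mathsf{opt}/L)$.

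Call a square inside $R$ *bad* if it violates (a), (b) or (c). By Markov's inequality, the expected number of bad squares is $O(\varepsilon\,\mathsf{opt}/L^2)$. Fix a shift that achieves this bound.

Repair every other square inside $R$ by Lemma 8. To obtain distinct anchors, anchor each defective piece at a point of the square's boundary that is interior to its original cell. Divide each bad square into unit squares.

Round the shift to $(\mathbb Z/L)^2$ and form the boxes. Each box is the image of one of our squares under an area-preserving affine map that moves points by $O(1/L)$. Carry the partitions over to the boxes and add the border cells.

It remains to assign the facilities. Call $R_i$ *kept* if it was an uncut cell of a repaired square that became a box. Let $R_i'$ be its counterpart there, and assign $R_i'$ to $p_i$. We have $\sum\|R_i-R_i'\|=O(\varepsilon m)$, so this increases the cost by $O(\varepsilon m)$. The remaining new cells have total diameter $O(\varepsilon\,\mathsf{opt})$.

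Let $Y$ and $Y'$ be the unions of the remaining old and new cells. Taking complements gives $\|Y-Y'\|\le\sum\|R_i-R_i'\|=O(\varepsilon m)$. So the remaining facilities can be transported onto $Y'$ at their old cost plus $O(\varepsilon m)$. The amounts sent from facilities to cells form a doubly stochastic matrix. By Birkhoff's theorem, some perfect matching costs no more than this transport plus the total diameter of the cells. We have proved the following.

**Theorem 1** *Suppose that $w\ge L^3$ for all $L\in\mathcal L(\varepsilon)$. Then for some $L\in\mathcal L(\varepsilon)$ and some shift there is a boxed division of cost $(1+O(\varepsilon))\,\mathsf{opt}$.*

### 2.5 BOX-MIN-SUM is an approximation scheme

We first bound the value of the linear program. Take the division of Theorem 1, and consider a facility $p$ that serves a cell in a box $B$. If its rounded position is within distance $r$ of $b_B$, put that position in $V_B$. Otherwise put a lattice point of $B$ in $V_B$ and route $p$ through it. This adds $O(L)$, which is an $O(\varepsilon)$ fraction of the cost of $p$. Hence $F(V)\le(1+O(\varepsilon))\,\mathsf{opt}$.

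Next take a matching that attains the norm in $F(V)$. Say that a point of $V_B$ belongs to the block of $b_B$. Facilities and border points belong to the block containing them, if any.

Suppose that a matched pair $(p,v)$ has an end that belongs to a block to which the other end does not. Then the path from $p$ to $v$, continued to $b_B$ if $v\in V_B$, meets the boundary of each such block. For a random shift of the blocks, this happens with probability $O((|pv|+r)/K)$. Rerouting the pair through hubs near these crossings adds $O(\varepsilon K/r+r)$. For large $K$, the expected increase is $O(\varepsilon(|pv|+1))$.

Let $\varphi_S$ record the net inflow into $S$ at its hubs. We conclude that, for some shift, the minimum of (2) is at most $(1+O(\varepsilon))\,\mathsf{opt}$.

It remains to show that little is lost in passing from $\hat c_S$ back to $c_S$.

**Lemma 9** *We have $c_S(\varphi)\le(1+\varepsilon)\hat c_S(\varphi)+O(K^{3/2})$, where the constant depends on $\varepsilon$ and $L$ but not on $K$.*

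**Proof.** All constants in this proof may depend on $\varepsilon$ and $L$. First suppose that $c_S(\varphi_1)$ and $c_S(\varphi_2)$ are $O(K^2)$, and let $0<\lambda<1$. We show that
$$c_S(\lambda\varphi_1+(1-\lambda)\varphi_2)\le\lambda c_S(\varphi_1)+(1-\lambda)c_S(\varphi_2)+O(K^{3/2}). \tag{5}$$

Let $V^j$ attain $c_S(\varphi_j)$. Draw an optimal transport for it as weighted directed segments between distinct lattice points. For each box add a *star* of unit-weight segments from the points of $V^j_B$ to $b_B$. Call the resulting flow $F_j$. Its total weight and its total weighted length are $O(K^2)$.

Draw a simple closed curve of length $O(K)$ through the hubs that meets the segments in finitely many points. Let $Z$ be a flow along this curve with net outflow $\varphi_2-\varphi_1$. Then $F_1-F_2+Z$ is a circulation in the plane graph formed by the segments and the curve. So there is a function $\chi$ on the faces whose jump across each edge is the flow on that edge.

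Choose $\xi$ uniformly in $[0,\sqrt K]$. Let $\Phi$ be a continuous function with $\Phi'(t)=1$ if $(t+\xi)\bmod\sqrt K<\lambda\sqrt K$, and $\Phi'(t)=0$ otherwise. Let $H$ be the circulation given by the jumps of $\Phi\circ\chi$. The flow $F_2+H-\lambda Z$ carries $\nu_S+\lambda\varphi_1+(1-\lambda)\varphi_2$ to the points $b_B$.

On the curve, this flow has absolute value at most $\sqrt K$, and so costs $O(K^{3/2})$. On any other edge it equals $\theta F_1+(1-\theta)F_2$. Here $\theta$ is the average of $\Phi'$ between the two adjacent values of $\chi$, or the value of $\Phi'$ there if they coincide. Thus $0\le\theta\le1$ and $\mathbb E\theta=\lambda$.

Call a box *pure* if the disc of radius $r+1$ around $b_B$ misses the curve, and $\Phi'$ is constant between the extreme values of $\chi$ on this disc. For a pure box, one star has full weight and the other has weight zero. Choose the corresponding option and delete its star. This selects $V_B^1$ with probability at most $\lambda$, and $V_B^2$ with probability at most $1-\lambda$. For an impure box, choose $V_B^1$ and add its reversed star. The option and the stars of an impure box cost $O(1)$.

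Only $O(K)$ discs meet the curve. On any other disc, the oscillation of $\chi$ is at most the total weight of the segments that meet the disc. A segment of length $y$ meets $O(1+y)$ discs, so these oscillations total $O(K^2)$. As $\Phi'$ switches twice per period, the expected number of impure boxes is $O(K^{3/2})$. Taking expectations proves (5).

A block has $O(1)$ hubs. By Carathéodory's theorem, it suffices to compare $c_S(\varphi)$ with $\sum\lambda_jc_S(\varphi_j)$ for convex combinations $\varphi=\sum\lambda_j\varphi_j$ with $O(1)$ terms. Changing $V$ changes $c_S(\varphi_j,V)$ by at most $c_0K^2$, for a constant $c_0$.

Merge the terms with $c_S(\varphi_j)\le c_0K^2/\varepsilon$ one at a time, using (5). Let $V$ be optimal for the merged term, or arbitrary if there are no such terms. Every other term satisfies $c_S(\varphi_j,V)\le(1+\varepsilon)c_S(\varphi_j)$. The lemma follows because $c_S(\cdot,V)$ is convex. □

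Since $w\ge K$, there are $O(m/K^2)$ blocks. Choose $K$ so large that the additive errors in Lemma 9 total at most $\varepsilon m$. By the triangle inequality, the options chosen in Step 4 satisfy
$$F(V)\le\sum_Sc_S(\varphi_S)+\Big\|\nu_0-\sum_S\varphi_S\Big\|\le(1+O(\varepsilon))\,\mathsf{opt}.$$
All parameters are computable from $\varepsilon$, and each output coordinate is algebraic of degree bounded in terms of $\varepsilon$. Rescaling $\varepsilon$ and undoing the normalization, we obtain the following.

**Theorem 2** *There are computable functions $f$ and $w$ such that, for every convex polygon $R$ of width at least $w(\varepsilon)\sqrt{area(R)/m}$ and any $m$ facilities, a $(1+\varepsilon)$-approximate division into convex cells of equal area can be computed deterministically in time $f(\varepsilon)N^{O(1)}$.*

**Theorem 3** *Fix $\kappa$ and $\varepsilon>0$. For every convex polygon with $\Delta(R)^2\le\kappa\cdot area(R)$ and any number of facilities, a $(1+\varepsilon)$-approximate division into convex cells of equal area can be computed deterministically in polynomial time. For a square, the time is $f(\varepsilon)N^{O(1)}$.*

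**Proof.** After normalization, the width is at least $m/\Delta(R)\ge\sqrt{m/\kappa}$. If $m\ge\kappa\,w(\varepsilon)^2$, apply Theorem 2. Otherwise $m$ and $\Delta(R)$ are bounded, and the input is a small instance. □

## 3 Concluding Remarks

**Remark 1** Several ingredients have earlier sources. Shifted grids and portals (our hubs) are due to Hochbaum and Maass [9] and Arora [2]. The matching step in Section 2.4 is a weighted form of the argument in [7]. The representation of planar flows by face potentials appears in [8].

The martingale walk on a convex tiling comes from Kenyon and Sheffield [11]. Kenyon [10] studies how the areas change when the edges move with fixed directions, whereas our edges also rotate and our rods bend. Area bounds for saddle surfaces are classical [5], and the Gauss–Bonnet argument in Lemma 3 is the one used for simplicial surfaces in hyperbolic 3-manifolds [4].

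**Remark 2** The dependence on $\varepsilon$ is enormous, so the scheme is not practical. Our results do not cover arbitrarily elongated polygons whose width is below the threshold of Theorem 2. We also do not know whether the exact problem is NP-hard.
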